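\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\by{{\bf y}}\def\bA{{\bf A}}\def\bH{{\bf H}}\def\bI{{\bf I}}\def\bL{{\bf L}}
\def\bM{{\bf M}}\def\bO{{\bf O}}\def\bQ{{\bf Q}}\def\bS{{\bf S}}\def\bT{{\bf T}}
\def\bV{{\bf V}}\def\bW{{\bf W}}\def\bX{{\bf X}}\def\bZ{{\bf Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Penalized regression guided by uninformative principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal components lasso builds its penalty from the singular vectors of the feature matrix, on the premise that they point toward the signal. We ask whether a convex penalty can profit from these vectors when they are independent of the signal. For large rotationally invariant designs, the answer depends on where they enter. Quadratic terms of the principal components lasso type, and averages of the resulting estimators, never improve on the best separable convex penalty that ignores the design. Penalizing $(\bI+\epsilon\bX^T\bX)\beta$ in place of $\beta$ does improve on it, exactly when a log-concavity condition fails, and so goes below the convex barrier of Celentano and Montanari. For very sparse signals with strong coefficients of equal size, we find the least risk over {\em all} design-dependent convex penalties. With Gaussian features it is asymptotically $n/(n+p)$ times the barrier, and an elastic net of this filtered form attains it.
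\end{abstract}

\section{Introduction}

Suppose that a response vector $\by$ and an $n\times p$ feature matrix $\bX$ are related by
\begin{equation}
\by=\bX\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\bI).
\end{equation}
When $p$ is comparable to $n$, it is common to estimate $\beta$ by minimizing
\begin{equation}\label{eq:pls}
J(b)=\frac12\|\by-\bX b\|_2^2+\Omega(b)
\end{equation}
for a convex penalty $\Omega$. The lasso (Tibshirani 1996) and the elastic net (Zou \& Hastie 2005) take $\Omega(b)=\sum_j\rho(b_j)$, which does not involve $\bX$. We call such penalties {\em design-free}.

The principal components lasso, or pcLasso (Tay, Friedman \& Tibshirani 2018), adds to the $\ell_1$ penalty a quadratic form that charges less for the leading principal components (PCs) of $\bX$. It is meant for signals that lie near those components. In its authors' ``neutral court'' simulations, where the signal is made from randomly chosen components, it ties with the lasso and the elastic net. Is a tie the best one can hope for? {\em If the PCs are independent of the signal, can a convex penalty gain anything by consulting them?}

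Much is known about design-free penalties in this setting. For Gaussian features, Celentano \& Montanari (2022) proved a lower bound, the {\em convex barrier}, on the risk of symmetric convex penalties that satisfy a width condition. For rotationally invariant designs, Tan, Yang \& Rush (2026) bounded the risk of separable convex penalties below by that of Bayes-optimal message passing, and characterized equality by log-concavity. Both papers fix the penalty before the design is drawn. We know of no counterpart for penalties that depend on it.

In this paper we show that uninformative PCs can help, though not in the way that pcLasso uses them. The barrier persists for quadratic terms built from the PCs (Theorem \ref{thm:quad}). It is broken by a linear filter placed inside the penalty, and we determine exactly when (Theorem \ref{thm:filter}). In a sparse limit this filter is optimal among all convex penalties, however they depend on $\bX$, and for wide data it gains an arbitrarily large factor (Theorem \ref{thm:sparse}).

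\section{Two ways of putting principal components into a penalty}

Write $\bS=\bX^T\bX=\bV\operatorname{diag}(d_1^2,\ldots,d_p^2)\bV^T$, where $\bV$ is $p\times p$ and $d_1\ge\cdots\ge d_p\ge0$. Tay et al.\ (2018) consider adding a term $\frac12b^T\bV\bZ\bV^Tb$, with $\bZ$ diagonal and determined by the singular values. Their choice is $Z_{jj}=\theta(d_1^2-d_j^2)$, and they ask which $\bZ$ is optimal.

A second possibility is to filter the coefficients before penalizing them, as in
\begin{equation}\label{eq:filter}
\Omega(b)=\lambda\|\bW b\|_1,\qquad \bW=\bI+\epsilon\bS,\quad\epsilon>0.
\end{equation}
This charges {\em more} for the leading PCs. It is a generalized lasso (Tibshirani \& Taylor 2011). Penalties of the form $\|\bW b\|_1$ have been used to repair an ill-conditioned population covariance (Kelner et al.\ 2021), but here the population covariance is isotropic.

An informal calculation shows why \eqref{eq:filter} might help nonetheless. Let $\beta$ be sparse with entries $0,\pm1$, and let the noise be small. The error of the lasso is then mostly shrinkage bias, and points along $\beta$. It will turn out that convexity only forces one functional of the error, $\beta^T\bS(\beta-\hat\beta)$, to be as large as it is for the lasso. The shortest error with this property points along $\bS\beta$, and its squared length is smaller by the factor
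\[
\frac{(\beta^T\bS\beta)^2}{\|\beta\|_2^2\,\|\bS\beta\|_2^2}\approx\frac{(\tr\bS)^2}{p\tr\bS^2},
\]
which is about $n/(n+p)$ for Gaussian features. Penalty \eqref{eq:filter} can be tuned so that $\bW\hat\beta\approx\beta$, and then $\beta-\hat\beta\approx\epsilon\bS\beta$ has the desired direction.

Section \ref{sec:def} defines a class of estimators containing both constructions. Section \ref{sec:theory} states our results, and Section \ref{sec:disc} describes their limits. The appendices develop the tools and give the proofs.

\section{Guided estimators}\label{sec:def}

\subsection{Definition}
A {\em guided estimator} is the minimizer of
\begin{equation}\label{eq:guided}
J(b)=\frac12\|\by-\bX b\|_2^2+\sum_{j=1}^p\rho\bigl((\bW b)_j\bigr)+\frac12b^T\bA b,
\end{equation}
under the following conditions.
\begin{itemize}
\item The function $\rho:\mathbb{R}\to\mathbb{R}\cup\{\infty\}$ is closed, convex, finite on some open interval, and does not depend on $p$.
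\item The filter is $\bW=g(\bS)$, for a fixed positive continuous function $g$.
\item The quadratic term has $\bA=\bV\bZ\bV^T$, where $\bZ$ is diagonal and its entries are arbitrary nonnegative, uniformly bounded functions of $d_1,\ldots,d_p$.
\item Either $\rho$ is strongly convex, or the eigenvalues of $\bS+\bA$ are bounded away from zero.
\end{itemize}
The version of pcLasso for which Tay et al.\ (2018) prove error bounds has $\rho=\lambda|\cdot|$, $\bW=\bI$ and $\bA=\theta(d_1^2\bI-\bS)$. It meets the last condition for fixed $\theta>0$, since $\bS+\bA\succeq\min(\theta,1)d_1^2\bI$. Any other choice meets it after an arbitrarily small ridge term is added to $\rho$.

\subsection{The multiple groups setting}
Let the columns be split into a fixed number $K$ of disjoint groups $\bX_1,\ldots,\bX_K$ of equal size. We also allow $\bA$ to be block diagonal with blocks $z(\bX_k^T\bX_k)$, for a fixed continuous $z\ge0$. Grouped pcLasso has blocks $\theta(d_{k1}^2\bI-\bX_k^T\bX_k)$, where $d_{k1}$ is the top singular value of $\bX_k$. For Gaussian features the $d_{k1}$ have a common limit. These blocks then have the required form up to $o_P(1)$ in operator norm, a difference that strong convexity makes negligible.

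\section{Theoretical properties of guided estimators}\label{sec:theory}

This section contains the statements only. They are proved in Appendix \ref{app:proofs}.

\subsection{Set-up}
We take $\beta$, $\varepsilon$ and $\bX$ independent, with $\sigma>0$. The $\beta_j$ are i.i.d.\ copies of a nonconstant variable $B$ with $\E B^2<\infty$. The matrix $\bV$ is Haar distributed, so the PCs carry no information about $\beta$. The $d_j^2$ are nonrandom and uniformly bounded, and as $p\to\infty$ their empirical distribution converges to that of a nonconstant variable $s$.

The main example is the {\em Gaussian design}, with i.i.d.\ $N(0,1/n)$ entries and $n/p\to\delta$, conditioned on its singular values. There $\E s=1$ and $\E s^2=1+1/\delta$. We measure performance by
\[
\cR(\hat\beta)=\liminf_{p\to\infty}\frac1p\,\E\|\hat\beta-\beta\|_2^2 .
\]
For every estimator that we construct, this is a limit.

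The benchmark comes from a one-dimensional problem. Let $G\sim N(0,1)$, with $B,G,s$ independent, and put
\begin{equation}\label{eq:R}
R(\tau)=\min_\eta\E\bigl[B-\eta(B+\tau G)\bigr]^2,\qquad\pi(\tau)=R(\tau)/\tau^2\in(0,1).
\end{equation}
The minimum is over nondecreasing $1$-Lipschitz functions, which are exactly the proximal maps of convex functions on $\mathbb{R}$.

\begin{lemma}\label{lem:root}
The function $\pi$ is continuous and nonincreasing. The equation
\begin{equation}\label{eq:root}
\E\left[\frac{s\tau^2-\sigma^2}{\pi(\tau)s\tau^2+(1-\pi(\tau))\sigma^2}\right]=0
\end{equation}
has a unique positive solution $\tau_*$, and $\tau_*^2\ge\sigma^2/\E s$.
\end{lemma}

We write $R_*=R(\tau_*)$. For the Gaussian design, the Marchenko--Pastur equation reduces \eqref{eq:root} to $\tau^2=\sigma^2+R(\tau)/\delta$, and $R_*$ is the barrier in Theorem 1 of Celentano \& Montanari (2022), in our scaling. (They minimize over proximal maps on $\mathbb{R}^p$. This gives the same $R(\tau)$, because each coordinate of such a map is nondecreasing and $1$-Lipschitz in its own argument.)

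\subsection{Bounds for quadratic penalties}
Our first result is that the quadratic term cannot lower the best risk, even if several fits are combined.

\begin{theorem}\label{thm:quad}
Fix finitely many guided estimators with $\bW=\bI$, each with its own $\rho$ and $\bA$. Let $\hat\beta$ be a convex combination of them, with weights that may depend on the data. Then
\[
\cR(\hat\beta)\ge R_* .
\]
The bound is sharp: guided estimators with $\bW=\bI$ and $\bA=0$ have risks arbitrarily close to $R_*$.
\end{theorem}

Cross-validation over a finite grid of $(\lambda,\theta)$ is a special case. The theorem also settles the choice of $\bZ$ for uninformative PCs: once $\rho$ is optimized, $\bZ=0$ is optimal. A quadratic term may still improve on a suboptimal $\rho$.

\subsection{Bounds for filtered penalties}
The filter behaves differently.

\begin{theorem}\label{thm:filter}
\begin{enumerate}
\item[(a)] Suppose that the density of $B+\tau_*G$ is not log-concave. There is $c>0$ such that, for every sufficiently small $\epsilon>0$, some guided estimator with $\bA=0$ and $\bW=\bI+\epsilon\bX^T\bX$ satisfies
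\[
\cR(\hat\beta)\le R_*-c\epsilon .
\]
\item[(b)] If that density is log-concave, every guided estimator satisfies $\cR(\hat\beta)\ge R_*$.
\end{enumerate}
\end{theorem}

Part (a) holds for $n>p$ as well as for $n\le p$. Its hypothesis is satisfied at every noise level if $B$ has tails heavier than exponential, and for any fixed discrete $B$ if $\tau_*$ is small.

\subsection{Bounds for arbitrary convex penalties}
Now let $\Omega$ in \eqref{eq:pls} be any closed proper convex function on $\mathbb{R}^p$ for which minimizers exist. It may depend in any measurable way on $\bX$, $\sigma$ and the law of $B$, and it need not be computable. Let $R_{\rm all}$ be the infimum of $\cR(\hat\beta)$ over all such sequences of penalties and all measurable choices of minimizer. For the three-point signal used by Celentano \& Montanari (2022) to illustrate their barrier, we can find $R_{\rm all}$ in the sparse limit.

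\begin{theorem}\label{thm:sparse}
Let $P(B=1)=P(B=-1)=q/2$ and $P(B=0)=1-q$. Keep the design fixed, and let $q\to0$ with $\sigma^2\log(1/q)\to0$, after $p\to\infty$. Then
\[
R_*\sim\frac{2\sigma^2q\log(1/q)}{\E s}\qquad\text{and}\qquad\frac{R_{\rm all}}{R_*}\longrightarrow\frac{(\E s)^2}{\E s^2}.
\]
The same limiting ratio is attained by
\[
\Omega(b)=\lambda\|\bW b\|_1+\frac{\lambda_2}{2}\|\bW b\|_2^2,\qquad\bW=\bI+\epsilon\bX^T\bX,
\]
for suitable $\lambda\sim\sigma\sqrt{2\,\E s\,\log(1/q)}$, $\epsilon\sim\lambda/\E s^2$ and $\lambda_2=o(\lambda)$.
\end{theorem}

For the Gaussian design the ratio is $\delta/(1+\delta)$. Consulting the PCs halves the best risk when $n=p$, and divides it by eleven when $p=10n$. By Theorem \ref{thm:quad}, none of this gain is available to the quadratic terms of Section \ref{sec:def}. The lower bound is related to the noise barrier and large signal bias of Bellec (2018). Theorem \ref{thm:sparse} gives the exact share of that bias that dependence on the design can remove from the estimation error.

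\section{Discussion}\label{sec:disc}

We have shown that PCs unrelated to the signal can improve a convex penalty when they act as a filter, and cannot when they act through a quadratic term. Several questions remain.
\begin{itemize}
\item {\em Other quadratic forms.} Theorem \ref{thm:quad} assumes strong convexity and uses the symmetry between groups. We have not proved it for unequal or overlapping groups, or for an arbitrary positive semidefinite $\bA(\bX)$.
\item {\em Other signals.} Outside the limit in Theorem \ref{thm:sparse}, including for sparse coefficients of unequal sizes, we do not know $R_{\rm all}$.
\item {\em Practical use.} Our tuning uses the law of $B$, and we have not studied finite samples. The sparse vector is $\bW\hat\beta$, while $\hat\beta$ is generally dense. Like the original barrier, our lower bounds do not cover refitting or rescaling after the minimization.
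\end{itemize}

\appendix
\section{Details of the one-dimensional problem}\label{app:scalar}

In the appendices, $\|\cdot\|$ is the $L^2$ norm of a random variable or vector. Fix $\tau>0$ and let $U=B+\tau G$. By Tweedie's formula, $f(u)=u-\E(B\mid U=u)$ is $-\tau^2$ times the derivative of the log density of $U$, and $f'(u)=1-\Var(B\mid U=u)/\tau^2\le1$.

Let $\phi_\tau$ be the $L^2$ projection of $f$, under the law of $U$, onto the cone of nondecreasing functions. Up to the factor $-\tau^2$ this is the projected score of Feng et al.\ (2024, Theorem 2). On the quantile scale it is the derivative of the greatest convex minorant of an antiderivative of $f$. Thus $\phi_\tau=f$ where the minorant touches, and $\phi_\tau$ is constant on the closure of each complementary interval. Every nonzero increment of $\phi_\tau$ is therefore an increment of $f$ over a subinterval, so $\phi_\tau$ is $1$-Lipschitz. It follows that $\eta_\tau(u)=u-\phi_\tau(u)$ attains the minimum in \eqref{eq:R}.

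With $e_\tau=B-\eta_\tau(U)$, the projection conditions read
\begin{equation}\label{eq:proj}
\E[e_\tau\phi(U)]\ge0\quad\text{for all nondecreasing square-integrable }\phi,
\end{equation}
with equality for $\phi_\tau$ and for constants. By Stein's lemma,
\[
R(\tau)=\E[e_\tau(B-U)]=\tau^2\,\E\eta_\tau'(U),
\]
so $\pi(\tau)=\E\eta_\tau'(U)$. This lies in $(0,1)$, because $B$ is nonconstant and linear shrinkage has risk below $\tau^2$. Define
\[
\Delta(\tau)=\E[e_\tau U]=\E[e_\tau B]-R(\tau)=\int\E\bigl[e_\tau1\{U>u\}\bigr]\,du .
\]
The integrand is nonnegative by \eqref{eq:proj}. Hence $\Delta(\tau)\ge0$, with equality if and only if $\E(e_\tau\mid U)=0$, that is, if and only if the density of $U$ is log-concave.

Writing $\pi=\pi(\tau)$, put $r_\tau(u)=(\eta_\tau(u)-\pi u)/(1-\pi)$ and $\zeta_\tau=B-r_\tau(U)$. Then $e_\tau=(1-\pi)\zeta_\tau-\pi\tau G$ and $\E\zeta_\tau=\E[\zeta_\tau G]=0$, which gives
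\begin{equation}\label{eq:v}
v(\tau):=\E\zeta_\tau^2=\frac{\pi\tau^2}{1-\pi},\qquad\E[\zeta_\tau B]=v(\tau)+\frac{\Delta(\tau)}{1-\pi}.
\end{equation}
The function $\sqrt{R(\tau)}$ is $1$-Lipschitz, as an infimum of such functions. Moreover
\[
\|\eta_{\tau'}(U)-\eta_\tau(U)\|^2\le\E[B-\eta_{\tau'}(U)]^2-R(\tau),
\]
by the projection property. So $\eta_\tau(B+\tau G)$ and $\zeta_\tau$ are continuous in $\tau$ as elements of $L^2$.

The following key lemma extends \eqref{eq:proj} to a second, correlated observation of $B$.

\begin{lemma}\label{lem:compare}
Let $(N_1,N_2)$ be centered Gaussian and independent of $B$, with variances $\tau_1^2,\tau_2^2>0$ and covariance $c$. Let $e=B-\eta_{\tau_1}(B+N_1)$, and let $\phi$ be nondecreasing and $\ell$-Lipschitz.
\begin{enumerate}
\item[(a)] If $c\le\tau_1^2$, then $\E[e\,\phi(B+N_2)]\ge0$.
\item[(b)] If $c>\tau_1^2$, then $\E[e\,\phi(B+N_2)]\le\ell\,\Delta(\tau_1)$.
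\end{enumerate}
\end{lemma}

\begin{proof}
By Gaussian interpolation the derivative of the expectation in $c$ is $-\E[\eta_{\tau_1}'\phi']\le0$. In both parts it therefore suffices to take $c=\min(\tau_1^2,\tau_1\tau_2)$.

Suppose first that $\tau_2\ge\tau_1$, which always holds in (b). Then $N_2=N_1+N'$ with $N'$ independent of $(B,N_1)$. Put $\bar\phi(u)=\E\phi(u+N')$. Applying \eqref{eq:proj} to $\bar\phi$ gives (a), and applying it to $\ell u-\bar\phi(u)$ gives (b).

Now let $\tau_2<\tau_1$, so that $N_2=kN_1$ with $0<k<1$. Since $\E e=0$, it suffices to prove $\E[e1_{E_2}]\ge0$ for events $E_2=\{B+kN_1>u\}$. Choose $E_1=\{B+N_1>u'\}$ with the same probability, and let the two boundary lines cross at $(B^\circ,N^\circ)$. On $E_2\setminus E_1$ we have $B\ge B^\circ$ and $N_1\le N^\circ$. On $E_1\setminus E_2$ both inequalities are reversed. These two sets have equal probability, and $e$ is nondecreasing in $B$ and nonincreasing in $N_1$. Hence $\E[e1_{E_2}]\ge\E[e1_{E_1}]\ge0$.
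\end{proof}

\section{State evolution for guided estimators}\label{app:se}

We approximate the minimizer by message passing, following Bayati \& Montanari (2012), with a stationary start as in Donoho \& Montanari (2016). The iteration and the conditioning argument adapt those of Rangan, Schniter \& Fletcher (2019) and Takeuchi (2020). For design-free penalties, results of this kind appear in Gerbelot, Abbara \& Krzakala (2020), Li \& Sur (2023) and Tan et al.\ (2026). Koriyama et al.\ (2024) study pairs of estimators for Gaussian designs. We need a filter and a matrix $\bA$ that may not commute with $\bS$, so we give proofs.

\subsection{A conditioning lemma}
Write $\langle x,x'\rangle=x^Tx'/p$ and $\bX^T\by=\bS\beta+\sigma\bS^{1/2}\nu$, with $\nu\sim N(0,\bI_p)$ independent of $(\bS,\bA,\beta)$. Let $\mathcal{A}$ consist of the matrices obtained from $\bS$ and $\bA$ by linear combinations, products and continuous functions of symmetric matrices. We use two facts, taking $K=1$ when $\bA=\bV\bZ\bV^T$.
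\begin{itemize}
\item The law of $(\bS,\bA)$ is invariant under conjugation by block diagonal orthogonal matrices.
\item For $\bT\in\mathcal{A}$, the normalized traces of $\bT$ and of its $K$ diagonal blocks converge in probability to one constant $\ntr(\bT)$.
\end{itemize}
For $\bA=\bV\bZ\bV^T$, the second fact holds along any subsequence on which the empirical law of $(d_j^2,Z_{jj})$ converges, and this suffices for lower bounds. For groups it follows from polynomial approximation, symmetry between the groups, and the asymptotic freeness of a Haar-conjugated matrix from deterministic projections (Voiculescu 1991, Collins \& \'Sniady 2006). Put $|\bT|^2=\ntr(\bT^T\bT)$.

\begin{lemma}\label{lem:cond}
Let $\Gamma$ be an independent $p\times2$ standard Gaussian matrix with generic row $\Gamma_0$. For Lipschitz functions $f_i$ acting row by row, define
\[
x^i=f_i(\beta,\Gamma,n^1,\ldots,n^{i-1}),\qquad n^i=\sum_{j\le i}\bT_{ij}x^j+\bT_i\nu,
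\]
where $\bT_{ij},\bT_i\in\mathcal{A}$ and $\ntr(\bT_{ij})=0$. Define $F_i=f_i(B,\Gamma_0,N^1,\ldots,N^{i-1})$, where the $N^i$ are centered, jointly Gaussian and independent of $(B,\Gamma_0)$, with
\[
\E[N^iN^j]=\sum_{k,l}\ntr(\bT_{ik}^T\bT_{jl})\,\E[F_kF_l]+\ntr(\bT_i^T\bT_j).
\]
Suppose that $\E[F_iN^j]=0$ for $j<i$. Then the empirical law of $(\beta,\Gamma,n^1,\ldots,n^i)$ converges to the law of $(B,\Gamma_0,N^1,\ldots,N^i)$ in quadratic Wasserstein distance, and for $\bT\in\mathcal{A}$,
\[
\langle x^i,\bT x^j\rangle\to\ntr(\bT)\,\E[F_iF_j],\qquad\langle x^i,\bT\nu\rangle\to0,\qquad\langle\nu,\bT\nu\rangle\to\ntr(\bT).
\]
All limits are in probability.
\end{lemma}

\begin{proof}
Write $\bT=\bO\tilde\bT\bO^T$ and $\nu=\bO\tilde\nu$, where $\bO$ has independent Haar diagonal blocks and is independent of $\tilde\bT,\tilde\nu,\beta,\Gamma$. The recursion sees $\bO$ only through the queries $x^i\mapsto\tilde x^i=\bO^Tx^i$ and $\tilde n^i\mapsto n^i=\bO\tilde n^i$, where $\tilde n^i=\sum_j\tilde\bT_{ij}\tilde x^j+\tilde\bT_i\tilde\nu$.

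We prove two claims by induction, each up to errors of Euclidean length $o_P(\sqrt p)$. First, the matrix with columns $\tilde x^i$ has i.i.d.\ centered Gaussian rows with covariance $\E[F_iF_j]$, independent of $\tilde\nu$ and the $\tilde\bT$. Second, the matrix with columns $n^i$ has i.i.d.\ rows distributed as $(N^i)$, independent of $(\beta,\Gamma)$. The conclusions follow from these claims, within each block as well, by the law of large numbers and Chebyshev's inequality for Gaussian quadratic forms.

Assume the claims for the queries made so far, and work in one block. A new $x^i$ is asymptotically orthogonal to the earlier $n^j$, by hypothesis. A new $\tilde n^i$ is asymptotically orthogonal to $\tilde x^1,\ldots,\tilde x^i$, because $\ntr(\bT_{ij})=0$. In both cases the squared length of the new vector, and its inner products with earlier vectors of its own kind, have the stated limits.

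Given the past queries, the block of $\bO$ is determined on their span and Haar on its orthogonal complement. The answer to a new query is thus the image of its projection, plus a uniformly oriented vector in a subspace of bounded codimension. Up to $o_P(\sqrt p)$, the projection involves only earlier vectors of the same kind, and the second part is a constant multiple of a fresh Gaussian vector. This is the Gram--Schmidt construction of the claimed law.

If the second part has length $o_P(\sqrt p)$, we replace the vector by its limiting projection and omit the query. All the maps are Lipschitz, so later vectors change by $o_P(\sqrt p)$. This keeps the limiting Gram matrices invertible.
\end{proof}

\subsection{Fixed point equations}
Put $\bL=\bW^{-1}$ and $\bH=\bL(\bS+\bA)\bL$. Then $\bW\hat\beta$ minimizes
\begin{equation}\label{eq:b}
\frac12b^T\bH b-b^T\bL\bX^T\by+\sum_j\rho(b_j).
\end{equation}
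For $\gamma\ge0$ such that the eigenvalues of $\bH+\gamma\bI$ are bounded away from zero, let
\begin{gather*}
\bM=(\bH+\gamma\bI)^{-1},\qquad\chi=\ntr(\bM),\qquad\Psi=\bM/\chi,\\
h=\ntr(\Psi\bH)=1/\chi-\gamma>0,\qquad m=\ntr(\Psi\bL\bS)>0,
\end{gather*}
and define the scalar functions
\[
\eta(u)=(h+\partial\rho)^{-1}(mu),\qquad\xi(u)=mu-h\eta(u),\qquad w(u)=\gamma\eta(u)-\xi(u)=\eta(u)/\chi-mu .
\]
Both $\eta$ and $\xi$ are nondecreasing, and $\xi(u)\in\partial\rho(\eta(u))$. In particular $\eta$ is $(m/h)$-Lipschitz. We call $(\gamma,\tau)$ a {\em state} if, for $U=B+\tau G$,
\begin{equation}\label{eq:state}
\E w'(U)=0,\qquad m^2\tau^2=\E\bigl|B(\Psi\bL\bS-m\bI)+w(U)(\Psi-\bI)\bigr|^2+\sigma^2|\Psi\bL\bS^{1/2}|^2 .
\end{equation}
The identity $\gamma\bM^2=\bM-\bM^2\bH$ gives
\begin{equation}\label{eq:contract}
\vartheta:=\frac\gamma h|\Psi-\bI|^2=1-\frac{\ntr(\Psi^2\bH)}h<1 .
\end{equation}

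\begin{lemma}\label{lem:exist}
If $h_-\bI\preceq\bH\preceq h_+\bI$ with $h_->0$, then a state exists.
\end{lemma}

\begin{proof}
Treat $(h,m,\varsigma)$ as free positive variables, and put $\tau=\varsigma/m$. Define $\eta$ as above, and set $\chi=\E\eta'(U)/m\in(0,1/h]$, $\gamma=1/\chi-h$ and $w(u)=\eta(u)/\chi-mu$. Then $\E w'(U)=0$. Let $\Psi$ be $(\bH+\gamma\bI)^{-1}$ divided by its limiting trace. Map $(h,m,\varsigma)$ to
\[
\bigl(\ntr(\Psi\bH),\ \ntr(\Psi\bL\bS),\ \min(\varsigma_+,\sqrt D)\bigr),
\]
where $D$ is the right side of the second equation in \eqref{eq:state} and $\varsigma_+$ is a large constant. The map is continuous, since $\chi=\E[G\eta(U)]/\varsigma$. The spectrum of $\Psi$ lies in $[h_-/h_+,h_+/h_-]$, so the image lies in a compact box in $(0,\infty)^3$. Brouwer's theorem gives a fixed point. At that point $h=\ntr(\Psi\bH)$, which forces $\chi=\ntr(\bM)$.

It remains to show that the truncation is inactive. Fix $\eta_0$ and $\xi_0\in\partial\rho(\eta_0)$, and put $\tilde u=mU-h\eta_0-\xi_0$ and $\tilde w=w(U)-\gamma\eta_0+\xi_0$. Monotonicity of $\partial\rho$ says that $(\tilde u+\tilde w)(\gamma\tilde u-h\tilde w)\ge0$. Since $\E[G\tilde w]=0$ and $\|\tilde u-\varsigma G\|=O(1)$, taking expectations gives
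\[
h\|\tilde w\|^2\le\gamma\|\tilde u\|^2+O(1+\gamma)\|\tilde w\|,\qquad\text{so}\qquad\|w(U)\|\le\varsigma\sqrt{\gamma/h}+O(1+\gamma).
\]
Also $\Psi-\bI=\bM(h\bI-\bH)$ has norm $O(1/(1+\gamma))$. Hence $\sqrt D\le\sqrt\vartheta\,\varsigma+O(1)$, where $\vartheta\le1-h_-/h_+$ by \eqref{eq:contract}. The constants do not depend on $\varsigma_+$, so $\sqrt D<\varsigma_+$ when $\varsigma_+$ is large.
\end{proof}

Given a state, start from $u^0=\beta+\tau\cdot(\text{a column of }\Gamma)$ and iterate
\begin{equation}\label{eq:iter}
b^i=\bM\{\bL\bX^T\by+w(u^i)\},\qquad mu^{i+1}=b^i/\chi-w(u^i).
\end{equation}
We write $\leadsto$ for convergence in probability as $p\to\infty$ and then $i\to\infty$.

\begin{lemma}\label{lem:iter}
Lemma \ref{lem:cond} applies to \eqref{eq:iter} with $n^i=u^i-\beta$, and to two such iterations run together. The $N^i$ have variance $\tau^2$ and converge in $L^2$, and $p^{-1}\|b^i-\eta(u^i)\|_2^2\leadsto0$. For a guided estimator, also $p^{-1}\|b^i-\bW\hat\beta\|_2^2\leadsto0$, and $p^{-1}\E\|\hat\beta-\beta\|_2^2$ converges to
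\begin{equation}\label{eq:risk}
\E\bigl|B(\bL\bM\bL\bS-\bI)+w(U)\bL\bM\bigr|^2+\sigma^2|\bL\bM\bL\bS^{1/2}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $m\,n^{i+1}=(\Psi\bL\bS-m\bI)\beta+(\Psi-\bI)w(u^i)+\sigma\Psi\bL\bS^{1/2}\nu$, and the first two matrices have limiting trace zero. By induction, \eqref{eq:state} keeps the variance at $\tau^2$, and Stein's lemma gives the orthogonality needed in Lemma \ref{lem:cond}.

Since $w'\in[-m,m\gamma/h]$ has mean zero, $\E w'(U)^2\le m^2\gamma/h$. Expand $w(B+\tau\,\cdot)$ in Hermite polynomials given $B$, and use $1-c^k\le k(1-c)$ for $|c|\le1$. This yields
\[
\|w(B+N^i)-w(B+N^{i-1})\|^2\le\E w'(U)^2\,\|N^i-N^{i-1}\|^2 .
\]
By \eqref{eq:contract}, $\|N^{i+1}-N^i\|^2\le\vartheta\|N^i-N^{i-1}\|^2$, so the $N^i$ converge.

Let $\delta^i=w(u^{i+1})-w(u^i)$, so that $\langle\delta^i,\delta^i\rangle\leadsto0$. Then $\eta(u^{i+1})=b^i+\chi\delta^i$, and $\{\chi(\bH+\gamma\bI)-\bI\}\delta^i$ is a subgradient of \eqref{eq:b} at this point. The first identity gives the first approximation, and strong convexity gives the second. Lemma \ref{lem:cond} now shows that the loss converges in probability to \eqref{eq:risk}. Strong convexity also gives $\|\hat\beta\|_2=O(\sqrt p+\|\beta\|_2+\|\nu\|_2)$, so the loss is uniformly integrable.
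\end{proof}

To construct estimators we work backward from the scalar function to the penalty. Ratios such as $\alpha^2/s$ are read as zero at $s=0$.

\begin{lemma}\label{lem:build}
Fix a filter $g$, a number $\tau>0$ and a nondecreasing $1$-Lipschitz $f$ with $0<\pi:=\E f'(U)<P(s>0)$. Choose $\gamma>0$ so that $\E\alpha=\pi$, where
\[
\alpha=\frac s{s+\gamma g(s)^2},\qquad t=\frac{\E[\alpha g(s)]}{\pi g(s)},\qquad r=\frac{f(U)-\pi U}{1-\pi}.
\]
Suppose that
\begin{equation}\label{eq:var}
\pi^2\tau^2=\E\bigl[(\alpha-\pi)(B-r)+\alpha(t^{-1}-1)B\bigr]^2+\sigma^2\,\E\frac{\alpha^2}{t^2s}.
\end{equation}
Then $(\gamma,\tau)$ is a state for $\bA=0$ and a convex $\rho$ with $\eta=(m/h)f$. If $f$ has Lipschitz constant below $1$, then $\rho$ is strongly convex and
\begin{equation}\label{eq:risk2}
\cR(\hat\beta)=\E\bigl[(1-\alpha)^2(B-tr)^2\bigr]+\sigma^2\,\E\frac{\alpha^2}s .
\end{equation}
\end{lemma}

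\begin{proof}
The function $x\mapsto(m/h)f(x/m)$ is nondecreasing and $(1/h)$-Lipschitz. It therefore equals $(h+\partial\rho)^{-1}$ for a closed convex $\rho$, which is strongly convex if the Lipschitz constant is smaller. With $\bA=0$ we have $h\chi=\pi$, $\gamma\chi=1-\pi$, $m\chi=\E[\alpha g(s)]$ and $w(U)=m(1-\pi)r/\pi$. Substitution turns \eqref{eq:state} into \eqref{eq:var}, and \eqref{eq:risk} into \eqref{eq:risk2}.
\end{proof}

\section{Proofs for Section \ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:root}}
Continuity was shown in Appendix \ref{app:scalar}. Let $\tau_2<\tau_1$, and apply Lemma \ref{lem:compare}(a) with $N_j=\tau_jG$ and $\phi=\phi_{\tau_2}$. Since $e_{\tau_2}=\phi_{\tau_2}(B+\tau_2G)-\tau_2G$,
\[
\tau_1\tau_2\sqrt{\pi(\tau_1)\pi(\tau_2)}\ge\E[e_{\tau_1}e_{\tau_2}]\ge-\tau_2\E[e_{\tau_1}G]=\tau_1\tau_2\,\pi(\tau_1).
\]
So $\pi$ is nonincreasing. (For a related monotonicity, see Oymak \& Hassibi 2016.)

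With $x=s\tau^2/\sigma^2-1$, the integrand in \eqref{eq:root} is $x/(1+\pi x)$. This is increasing in $x$ and nonincreasing in $\pi$, so its expectation is strictly increasing in $\tau$. The expectation is at most $\E x$, which vanishes at $\tau^2=\sigma^2/\E s$. It tends to infinity with $\tau$, because $\pi(\tau)\tau^2\le\Var B$. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:quad} and \ref{thm:filter}}\label{app:lower}
In this subsection and the next, $\pi,v,\Delta,e,\zeta$ are evaluated at $\tau_*$. Put
\[
\Delta'=\frac\Delta{1-\pi},\qquad\gamma_*=\frac{\sigma^2}v,\qquad\alpha_*=\frac s{s+\gamma_*},\qquad\bQ=\gamma_*(\bS+\gamma_*\bI)^{-1}.
\]
Equation \eqref{eq:root} says that $\E\alpha_*=\pi$, so $\ntr(\bQ)=1-\pi$. Since $\sigma^2\alpha_*^2/s=v\alpha_*(1-\alpha_*)$,
\begin{equation}\label{eq:base}
v\Var\alpha_*+\sigma^2\,\E\frac{\alpha_*^2}s=v\pi(1-\pi)=\pi^2\tau_*^2 .
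\end{equation}
This is \eqref{eq:var} for $g=1$ and $f=\eta_{\tau_*}$, so $(\gamma_*,\tau_*)$ is a state. Its iteration $(u_*^i,b_*^i)$ has error vectors
\[
e^i=\beta-b_*^i=\bQ\{\beta-r_{\tau_*}(u_*^i)\}-(v/\sigma)\bQ\bS^{1/2}\nu .
\]
By Lemma \ref{lem:iter}, $\langle e^i,e^i\rangle\leadsto R_*$ and $\langle e^i,\beta\rangle\leadsto R_*+\Delta$. We will show that each guided estimator in question satisfies
\begin{equation}\label{eq:goal}
\langle e^i,\hat\beta\rangle\leadsto\text{a constant that is at most }\Delta .
\end{equation}
Then $\langle e^i,\beta-\hat\beta\rangle$ is asymptotically at least $R_*$. This holds simultaneously for finitely many estimators, and hence for all their convex combinations. The Cauchy--Schwarz inequality and Fatou's lemma then give $\cR(\hat\beta)\ge R_*$.

Fix a guided estimator. If $\rho$ is strongly convex, move a small quadratic from $\rho$ into $\bA$, which stays positive semidefinite and in $\mathcal{A}$. Lemma \ref{lem:exist} then supplies a state $(\gamma,\tau)$. Run its iteration together with the one above. Let $(N_*,N)$ be the limiting Gaussian pair, and write
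\[
U=B+N,\qquad c=\E[N_*N],\qquad\kappa=\E[\zeta w(U)],
\]
where $e$ and $\zeta$ are now functions of $(B,N_*)$. For $\bT\in\mathcal{A}$, Lemma \ref{lem:cond} and \eqref{eq:v} give
\begin{align}
\langle e^i,\bT b^i\rangle&\leadsto(v+\Delta')\,\ntr(\bQ\bT\bM\bL\bS)+\kappa\,\ntr(\bQ\bT\bM)-v\,\ntr(\bQ\bT\bM\bL\bS)\nonumber\\
&=\Delta'\,\ntr(\bQ\bT\bM\bL\bS)+\kappa\,\ntr(\bQ\bT\bM).\label{eq:cross}
\end{align}
For $\bT=\bI$, Lemma \ref{lem:iter} shows that this limit also equals $P:=\E[e\,\eta(U)]$. Moreover $\E[e\,w(U)]=(1-\pi)\kappa$, because $\E[N_*w(U)]=0$. Using $\xi=\gamma\eta-w$, we obtain
\begin{equation}\label{eq:two}
P=\Delta'\,\ntr(\bQ\bM\bL\bS)+\kappa\,\ntr(\bQ\bM),\qquad\E[e\,\xi(U)]=\gamma P-\kappa\,\ntr(\bQ).
\end{equation}

\medskip\noindent{\em Theorem \ref{thm:quad}.} Here $\bL=\bI$, and \eqref{eq:goal} says that $P\le\Delta$. Since $h-m=\ntr(\Psi\bA)\ge0$, the function $\eta$ is $1$-Lipschitz. If $c>\tau_*^2$, Lemma \ref{lem:compare}(b) gives $P\le\Delta$ directly.

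If $c\le\tau_*^2$, Lemma \ref{lem:compare}(a) applied to $\xi$ gives $\kappa\,\ntr(\bQ)\le\gamma P$. Multiplying the first identity in \eqref{eq:two} by $\ntr(\bQ)$, we get
\[
P\,\{\ntr(\bQ)-\gamma\,\ntr(\bQ\bM)\}\le\Delta\,\ntr(\bQ\bM\bS).
\]
Because $\bA\succeq0$, we have $(\bS+\gamma\bI)^{1/2}\bM(\bS+\gamma\bI)^{1/2}\preceq\bI$. The matrix $\bQ$ is positive definite and commutes with $\bS$, so
\[
0<\ntr(\bQ\bM\bS)\le\ntr(\bQ)-\gamma\,\ntr(\bQ\bM).
\]
Hence $P\le\Delta$ in this case too.

\medskip\noindent{\em Theorem \ref{thm:filter}(b).} Here $\Delta=0$. Since $\bI-\gamma\bM=\bM\bH$, \eqref{eq:two} becomes
\[
\E[e\,\eta(U)]=\kappa\,\ntr(\bQ\bM),\qquad\E[e\,\xi(U)]=-\kappa\,\ntr(\bQ\bM\bH).
\]
Both traces are positive. By Lemma \ref{lem:compare}, the left sides are both nonnegative or both nonpositive. Thus $\kappa=0$, and \eqref{eq:cross} with $\bT=\bL$ gives \eqref{eq:goal}. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:quad} and \ref{thm:filter}}
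We apply Lemma \ref{lem:build} with $g=1+\epsilon k$, where $k=0$ for Theorem \ref{thm:quad} and $k=s$ for Theorem \ref{thm:filter}(a). Fix $\omega>0$, to be chosen below, and take
\[
\tau^2=(1+\epsilon\omega)\tau_*^2,\qquad r(u)=(1-\epsilon^2)r_\tau(u)+r_0,\qquad f(u)=\pi u+(1-\pi)r(u),
\]
with a constant $r_0\ge0$. Lemma \ref{lem:root} gives $\pi(\tau)\le\pi$, so $-\pi/(1-\pi)\le r_\tau'\le1$. Therefore $f$ is nondecreasing, has Lipschitz constant below $1$, and satisfies $\E f'(U)=\pi$.

The constant $r_0$ will be used to solve \eqref{eq:var}. Define $x$ by
\[
v(1+\epsilon x)=\E(B-r)^2=v(\tau)+r_0^2+O(\epsilon^2).
\]
We have $v(\tau)=v+O(\epsilon)$, and $v(\tau)\le(1+\epsilon\omega)v$ by \eqref{eq:v} and Lemma \ref{lem:root}. So for small $\epsilon$, $x$ can be moved continuously through any compact subinterval of $(\omega,\infty)$ with $r_0=O(\sqrt\epsilon)$. The expansions below are uniform on such intervals. By $L^2$ continuity and \eqref{eq:v},
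\[
\E[(B-r)B]\to v+\Delta',\qquad\E[(B-r)r]\to\Delta'.
\]

The equation $\E\alpha=\pi$ gives $\gamma=\gamma_*+O(\epsilon)$ and $\alpha=\alpha_*+O(\epsilon s)$. It follows that
\[
t^{-1}=1+\epsilon\tilde k+O(\epsilon^2),\qquad\text{where }\tilde k=k-\E[\alpha_*k]/\pi\text{ and }\E[\alpha_*\tilde k]=0 .
\]
For $s>0$, the value $\alpha_*$ minimizes $v(1-\alpha)^2+\sigma^2\alpha^2/s$. Hence
\[
v\,\E(1-\alpha)^2+\sigma^2\,\E\frac{\alpha^2}s=R_*+O(\epsilon^2),\qquad v\Var\alpha+\sigma^2\,\E\frac{\alpha^2}s=\pi^2\tau_*^2+O(\epsilon^2).
\]
Put $a_1=\E[\alpha_*(1-\alpha_*)]$ and $a_2=\E(1-\alpha_*)^2$. The right side of \eqref{eq:var} is then
\[
\pi^2\tau_*^2+\epsilon\Bigl\{vx\Var\alpha_*+2(v+\Delta')\E[\alpha_*^2\tilde k]+2v\,\E[\alpha_*(1-\alpha_*)\tilde k]\Bigr\}+o(\epsilon).
\]
By \eqref{eq:base}, $\pi^2\tau_*^2=v(\Var\alpha_*+a_1)$. So the right side of \eqref{eq:var} minus the left side equals
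\[
\epsilon v\bigl\{(x-\omega)\Var\alpha_*-(\omega-\omega_0)a_1\bigr\}+o(\epsilon),\qquad\omega_0=\frac{2\Delta'\,\E[\alpha_*^2\tilde k]}{va_1}.
\]
Here $\omega_0\ge0$, by Chebyshev's association inequality with weight $\alpha_*$, and $\Var\alpha_*>0$ because $s$ is nonconstant. For any $\omega>\omega_0$ and small $\epsilon$, the intermediate value theorem gives a solution of \eqref{eq:var} with
\[
x=\omega+(\omega-\omega_0)a_1/\Var\alpha_*+o(1).
\]
By \eqref{eq:risk2}, the corresponding estimator has
\begin{equation}\label{eq:expand}
\cR(\hat\beta)=R_*+\epsilon\bigl\{vxa_2+2\Delta'\,\E[(1-\alpha_*)^2\tilde k]\bigr\}+o(\epsilon).
\end{equation}
With $k=0$, letting $\epsilon\to0$ completes the proof of Theorem \ref{thm:quad}.

Now take $k=s$, and let $\bar\E$ denote expectation with weight $(1-\alpha_*)^2/a_2$. We have $\alpha_*(1-\alpha_*)=s(1-\alpha_*)^2/\gamma_*$ and $\E[\alpha_*^2\tilde k]=-\E[\alpha_*(1-\alpha_*)\tilde k]$. At $x=\omega_0$, the expression in braces in \eqref{eq:expand} therefore equals
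\[
2\Delta'a_2\left(\bar\E s-\frac{\bar\E s^2}{\bar\E s}\right).
\]
This is negative, since $s$ is nonconstant and $\Delta'>0$ when log-concavity fails. Choosing $\omega$ close enough to $\omega_0$ proves Theorem \ref{thm:filter}(a). \qed

\subsection{Proof of Theorem \ref{thm:sparse}}
Put $a=\sqrt{2\log(1/q)}$, $\tau_0^2=\sigma^2/\E s$ and $\Lambda=qa^2\tau_0^2$. By assumption $a\tau_0\to0$. Orders of magnitude in this proof refer to $q\to0$.

\medskip\noindent{\em The value of $R_*$.} Let $\tau\in[\tau_0/2,2\tau_0]$, and let $\mathcal{S}$ be soft thresholding at $a\tau$. It is $1$-Lipschitz, and $\E(|G|-a)_+^2\le e^{-a^2/2}=q$, so
\begin{equation}\label{eq:soft}
\|\mathcal{S}(U)-(1-a\tau)B\|^2\le2q\tau^2=o(\Lambda).
\end{equation}
Thus $\pi(\tau)\le(1+o(1))qa^2\to0$. The left side of \eqref{eq:root} is then $\tau^2/\tau_0^2-1+o(1)$. Hence $\tau_*\sim\tau_0$ and $R_*\le(1+o(1))\Lambda$.

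For the reverse inequality take $\tau=\tau_*$ and fix $c\in(0,1)$. The function $\phi_\tau$ is odd, by symmetry. If $\phi_\tau(1/2)\ge ca\tau$, then $|e_\tau|\ge(ca-\sqrt a)\tau$ whenever $B\ne0$ and $|G|\le\sqrt a$. This gives $R_*\ge(c^2-o(1))\Lambda$. Otherwise $\eta_\tau(U)\ge\tau$ whenever $B=0$ and $ca+1\le G\le ca+2$. This gives $R_*\ge\tau^2q^{c^2+o(1)}\gg\Lambda$. Letting $c\to1$ shows that $R_*\sim\Lambda$.

\medskip\noindent{\em The filtered elastic net.} Let $\bar s=\E s^2/\E s$ and $\epsilon=a\tau_0/\bar s$. Apply Lemma \ref{lem:build} with $g=1+\epsilon s$ and $f=(1-q\sigma)\mathcal{S}$. Now $0<\pi=\E f'(U)\le2q$, so $\gamma\to\infty$. Uniformly in $s$ and in $\tau\in[\tau_0/2,2\tau_0]$,
\[
\alpha=(1+o(1))\frac{\pi s}{\E s},\qquad t^{-1}=1+\epsilon(s-\bar s)+o(\epsilon),\qquad\|B-r-a\tau B\|^2=o(\Lambda).
\]
The last estimate follows from \eqref{eq:soft} and $B-r=(B-f(U)+\pi\tau G)/(1-\pi)$.

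After division by $\pi^2$, the right side of \eqref{eq:var} is $O(\Lambda)+(1+o(1))\tau_0^2\sim\tau_0^2$. It is continuous in $\tau$, so \eqref{eq:var} has a solution $\tau\sim\tau_0$. For this solution,
\[
B-tr=\{a\tau_0+\epsilon(s-\bar s)\}B=a\tau_0\,(s/\bar s)\,B
\]
up to an error with second moment $o(\Lambda)$. The second term of \eqref{eq:risk2} is $O(q^2\sigma^2)$, so
\[
\cR(\hat\beta)\sim\Lambda\,\frac{\E s^2}{\bar s^2}=\Lambda\,\frac{(\E s)^2}{\E s^2}.
\]
The penalty $\rho$ is the elastic net with $\lambda=ma\tau$ and $\lambda_2=hq\sigma/(1-q\sigma)$. Since $m,h\to\E s$, the parameters are as stated.

\medskip\noindent{\em The lower bound for all convex penalties.} We hide a second signal in the noise, just below the strength at which it could be estimated. This threshold is the one in the all-or-nothing phenomenon of Reeves, Xu \& Zadik (2019), although we need only its scalar form.

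Fix $c\in(0,1)$. By concentration on the sphere, with probability tending to one as $p\to\infty$, every column of $\bX$ has squared length at most $\E s/c$. Condition on such an $\bX$. The estimates below are uniform in $\bX$, $p$ and $\Omega$. Let $(\beta',\varepsilon')$ have the law of $(\beta,\varepsilon)$, and put
\[
\mu=ca\tau_0,\qquad\tilde\varepsilon=\varepsilon'+\mu\bX\beta',\qquad\bar\beta=\E(\beta'\mid\tilde\varepsilon).
\]
We first show that
\begin{equation}\label{eq:nothing}
\|\bar\beta\|^2=o(qp).
\end{equation}
Revealing the other coordinates of $\beta'$ can only increase the second moment of the posterior mean of $\beta_j'$. It reduces the problem to one observation $Y=kB+G$, with $k\le\sqrt c\,a$. Now
\[
\E\bigl[\E(B\mid Y)^2\bigr]=\E\bigl[B\,\E(B\mid Y)\bigr]\le q\,\E\bigl[P(B\ne0\mid Y)\bigm|B=1\bigr].
\]
When $B=1$,
\[
P(B\ne0\mid Y)\le\frac q{1-q}\,e^{k|Y|-k^2/2}\le\frac{q^{1-c}e^{a|G|}}{1-q},
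\]
which tends to zero for each value of $G$. Bounded convergence gives \eqref{eq:nothing}.

Next we use the transportation inequality of Talagrand (1996) and the logarithmic Sobolev inequality of Gross (1975). For a law with density $F$ relative to $N(0,\sigma^2\bI)$, they bound its squared quadratic Wasserstein distance from $N(0,\sigma^2\bI)$ by
\[
2\sigma^2\,\E_F\log F\le\sigma^4\,\E_F\|\nabla\log F\|_2^2 .
\]
For the law of $\tilde\varepsilon$ we have $\nabla\log F=\mu\bX\bar\beta/\sigma^2$. By \eqref{eq:nothing}, we can therefore construct $\varepsilon\sim N(0,\sigma^2\bI)$ from $\tilde\varepsilon$ and independent randomness so that
\[
\|\varepsilon-\tilde\varepsilon\|=o(\mu\sqrt{qp}),\qquad\text{and hence}\qquad\|\varepsilon-\varepsilon'\|=O(\mu\sqrt{qp}).
\]
Draw $\beta$ independently of all these variables. Then $\by=\bX\beta+\varepsilon$ and $\by'=\bX\beta'+\varepsilon'$ have the same law.

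Let $\Phi(\by)$ be the minimum value of \eqref{eq:pls}. This function is convex, grows at most quadratically, and has gradient $\by-\bX\hat\beta$. Write $d=\beta-\hat\beta(\by)$, and assume $\|d\|<\infty$, since otherwise there is nothing to prove. By convexity,
\begin{equation}\label{eq:convex}
0=\E[\Phi(\by')-\Phi(\by)]\ge\E\bigl[(\varepsilon+\bX d)^T(\bX\beta'-\bX\beta+\varepsilon'-\varepsilon)\bigr].
\end{equation}
The terms without $d$ are
\[
\E[\varepsilon^T\bX\beta']=\mu q\tr\bS+o(\mu qp),\qquad\E[\varepsilon^T\bX\beta]=0,\qquad\E[\varepsilon^T(\varepsilon'-\varepsilon)]=-\tfrac12\|\varepsilon-\varepsilon'\|^2 ,
\]
and the last is $o(\mu qp)$ because $\mu\to0$. Given $\tilde\varepsilon$, the vectors $d$ and $\beta'$ are independent, so $\E[d^T\bS\beta']=\E[d^T\bS\bar\beta]$. This term and $\E[d^T\bX^T(\varepsilon'-\varepsilon)]$ are both $\|d\|\,o(\sqrt{qp})$. Finally, $\E[d^T\bS\beta]\le\|d\|\sqrt{q\tr\bS^2}$. Thus \eqref{eq:convex} gives
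\[
\|d\|\Bigl\{\sqrt{q\tr\bS^2}+o(\sqrt{qp})\Bigr\}\ge\mu q\tr\bS-o(\mu qp).
\]
Squaring, averaging over $\bX$ and letting $p\to\infty$, we obtain
\[
R_{\rm all}\ge(c^2-o(1))\,\Lambda\,\frac{(\E s)^2}{\E s^2}.
\]
Since $c<1$ was arbitrary, this matches the upper bound. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bayati, M. \& Montanari, A. (2012), `The LASSO risk for Gaussian matrices', {\em IEEE Transactions on Information Theory} {\bf 58}, 1997--2017.
\item Bellec, P. C. (2018), `The noise barrier and the large signal bias of the Lasso and other convex estimators', arXiv:1804.01230.
\item Celentano, M. \& Montanari, A. (2022), `Fundamental barriers to high-dimensional regression with convex penalties', {\em Annals of Statistics} {\bf 50}, 170--196. Theorem numbering follows arXiv:1903.10603, March 2019.
\item Collins, B. \& \'Sniady, P. (2006), `Integration with respect to the Haar measure on unitary, orthogonal and symplectic group', {\em Communications in Mathematical Physics} {\bf 264}, 773--795.
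\item Donoho, D. \& Montanari, A. (2016), `High dimensional robust M-estimation: asymptotic variance via approximate message passing', {\em Probability Theory and Related Fields} {\bf 166}, 935--969.
\item Feng, O. Y., Kao, Y.-C., Xu, M. \& Samworth, R. J. (2024), `Optimal convex M-estimation via score matching', arXiv:2403.16688.
\item Gerbelot, C., Abbara, A. \& Krzakala, F. (2020), `Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices', {\em Conference on Learning Theory}.
\item Gross, L. (1975), `Logarithmic Sobolev inequalities', {\em American Journal of Mathematics} {\bf 97}, 1061--1083.
\item Kelner, J., Koehler, F., Meka, R. \& Rohatgi, D. (2021), `On the power of preconditioning in sparse linear regression', {\em IEEE Symposium on Foundations of Computer Science}.
\item Koriyama, T., Patil, P., Du, J.-H., Tan, K. \& Bellec, P. C. (2024), `Precise asymptotics of bagging regularized M-estimators', arXiv:2409.15252.
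\item Li, Y. \& Sur, P. (2023), `Spectrum-aware debiasing: a modern inference framework with applications to principal components regression', arXiv:2309.07810.
\item Oymak, S. \& Hassibi, B. (2016), `Sharp MSE bounds for proximal denoising', {\em Foundations of Computational Mathematics} {\bf 16}, 965--1029.
\item Rangan, S., Schniter, P. \& Fletcher, A. K. (2019), `Vector approximate message passing', {\em IEEE Transactions on Information Theory} {\bf 65}, 6664--6684.
\item Reeves, G., Xu, J. \& Zadik, I. (2019), `The all-or-nothing phenomenon in sparse linear regression', {\em Conference on Learning Theory}.
\item Takeuchi, K. (2020), `Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements', {\em IEEE Transactions on Information Theory} {\bf 66}, 368--386.
\item Talagrand, M. (1996), `Transportation cost for Gaussian and other product measures', {\em Geometric and Functional Analysis} {\bf 6}, 587--600.
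\item Tan, B., Yang, A. \& Rush, C. (2026), `Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs', arXiv:2608.07432.
\item Tay, J. K., Friedman, J. \& Tibshirani, R. (2018), `Principal component-guided sparse regression', arXiv:1810.04651.
\item Tibshirani, R. (1996), `Regression shrinkage and selection via the lasso', {\em Journal of the Royal Statistical Society, Series B} {\bf 58}, 267--288.
\item Tibshirani, R. J. \& Taylor, J. (2011), `The solution path of the generalized lasso', {\em Annals of Statistics} {\bf 39}, 1335--1371.
\item Voiculescu, D. (1991), `Limit laws for random matrices and free products', {\em Inventiones Mathematicae} {\bf 104}, 201--220.
\item Zou, H. \& Hastie, T. (2005), `Regularization and variable selection via the elastic net', {\em Journal of the Royal Statistical Society, Series B} {\bf 67}, 301--320.
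\end{list}}

\end{document}
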